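# A half rule for dynamic optimal mean-variance portfolio selection with stochastic volatility and stochastic interest rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares the static optimal (precommitted) and dynamic optimal (continuously re-optimized) strategies of a mean-variance investor with constant risk aversion. The market is driven by Brownian motions and may be incomplete and non-Markovian, with unbounded interest rate and volatility. We assume that the bond maturing at the horizon can be replicated and that, for this numéraire, some equivalent local martingale measure has a square-integrable density. We prove that, whenever the dynamic optimal terminal wealth has finite variance, the strategy is admissible and earns at least half the expected excess return of the static optimum. With $n$ planning dates, the guaranteed fraction is $(n+1)/(2n)$. Both constants are best possible for every positive value of the maximal Sharpe ratio. Under a cap on conditional Sharpe ratios, we determine the exact range of the expected return. In complete markets with bounded conditional Sharpe ratios, the dynamic optimum has a higher expected return than the equilibrium strategy. In some of these markets it is arbitrarily close to the static optimum, while the equilibrium strategy earns almost nothing.

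**Keywords** Mean-variance portfolio selection · Dynamic optimality · Time inconsistency · Incomplete market · Sharp inequality

**JEL Classification** G11 · C61

## 1 Introduction

The criterion of Markowitz (1952) weighs the mean of terminal wealth against its variance. Its continuous-time theory is well developed for an investor who can commit to her initial plan. Zhou and Li (2000) treated deterministic coefficients and Lim (2004) bounded random coefficients. The general structure is described by Delbaen and Schachermayer (1996), Gouriéroux et al. (1998), and Černý and Kallsen (2007).

This static optimal plan is time-inconsistent in the sense of Strotz (1956), and there are two main responses. Basak and Chabakauri (2010) and Czichowsky (2013) derived an equilibrium strategy, for an investor who anticipates her later decisions. Pedersen and Peskir (2017) introduced dynamic optimality, under which the investor solves the problem again at every instant. Chen and Zhou (2022) obtained strategies of the second kind, which they call naïve, as limits of frequent re-optimization. Zhang (2022) computed the static and dynamic optimal strategies for a fixed expected-wealth target, with a Vasicek interest rate and a family of stochastic volatility models that includes the 4/2 model. He showed by simulation that the two wealth processes differ markedly.

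Two questions arise from this work. First, how much of the return promised by the initial plan does the re-optimizing investor receive? With constant risk aversion and constant coefficients, she receives all of it, at a higher variance (Pedersen and Peskir 2017). We shall see that this equality fails in the market of Zhang (2022). With random investment opportunities, the optimal position contains a hedging demand and can have negative drift, so even the sign of her expected gain is unclear.

Second, how do the two responses to time inconsistency compare? The comparisons of Vigna (2020), van Staden et al. (2021), and Chen and Zhou (2022) concern deterministic investment opportunities. There, with constant risk aversion, the equilibrium strategy gives a higher value of the initial objective than the dynamic optimum. We are not aware of bounds that hold across stochastic environments.

We address both questions for constant risk aversion, the principal formulation of Pedersen and Peskir (2017). The market is any Brownian market with a replicable horizon bond and a square-integrable martingale density. The contributions are as follows.

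1. If the dynamic optimal terminal wealth has finite variance, the strategy is admissible and retains at least half the static expected excess return. With $n$ planning dates, which may be stopping times, the fraction is $(n+1)/(2n)$. Both constants are sharp.
2. Under a cap on conditional Sharpe ratios, we find the exact interval of possible expected returns and markets that attain its endpoints.
3. In complete markets with bounded conditional Sharpe ratios, the dynamic optimum has a higher mean than the equilibrium strategy. The ranking known from deterministic markets can be reversed: at any Sharpe ratio, the dynamic optimum can capture almost all of the static value and the equilibrium strategy almost none.

The half rule comes from a short drift identity. The main difficulty is to pass from drifts to expectations using a condition on terminal wealth alone. The exact bounds use the special-function method of Burkholder (1984).

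Section 2 describes the market and the problems. Section 3 solves the conditional static problem and provides the key estimate. Section 4 contains the main results, Sect. 5 gives examples, and Sect. 6 concludes. Proofs are collected in Appendix A.

## 2 Formulation of the problem

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ under a probability measure $\mathbb P$, with augmented filtration $(\mathcal F_t)$. A subscript $\tau$ on $E$, $\mathrm{Var}$, $\mathrm{Cov}$ or a probability measure denotes conditioning on $\mathcal F_\tau$. All stopping times in a market take values in $[0,T]$.

### 2.1 Financial market

The zero-coupon bond with maturity $T$ has price $p_t>0$, with $p_T=1$, and can be traded or replicated. In units of this bond, the vector of asset prices satisfies
$$dF_t=\sigma_t(dW_t+\lambda_t\,dt).$$
Here $\sigma$ and $\lambda$ are predictable and almost surely square-integrable in time. Let $\Pi_t$ be the orthogonal projection onto the range of $\sigma_t^\top$. We take $\Pi\lambda=\lambda$, and call the market complete if $\Pi$ is the identity.

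A strategy is a predictable exposure $\pi$ with $\Pi\pi=\pi$ and $\int_0^T|\pi|^2dt<\infty$ almost surely. Its gain and terminal wealth, from initial wealth $x_0$, are
$$G^\pi_t=\int_0^t\pi_s\cdot(dW_s+\lambda_s\,ds),\qquad X_T^\pi=x_0/p_0+G_T^\pi. \tag{1}$$
Thus $E[G_T^\pi]$ is the expected return in excess of the bond.

**Example 1** (*The market of Zhang 2022*) The short rate and the volatility factor satisfy
$$dr_t=b(\bar r-r_t)dt-\sigma_r dW_t^0,$$
$$d\alpha_t=\kappa(\bar\alpha-\alpha_t)dt+\sigma_\alpha\sqrt{\alpha_t}\big(\rho\,dW_t^1+\sqrt{1-\rho^2}\,dW_t^2\big).$$
Cash, a rollover bond and a stock span $W^0$ and $W^1$, whose market prices of risk are $\lambda_r$ and $\lambda_1\sqrt{\alpha_t}$. The stock volatility may be of Heston, 3/2 or 4/2 type. The change of numéraire gives $\Pi=\mathrm{diag}(1,1,0)$ and
$$\lambda_t=\big(\ell(t),\,\lambda_1\sqrt{\alpha_t},\,0\big),\qquad \ell(t)=\lambda_r-\frac{\sigma_r}{b}\big(1-e^{-b(T-t)}\big).$$

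Let $\mathcal Z$ be the set of strictly positive square-integrable martingales $Z'$ with $Z'_0=1$ and $dZ'=-Z'\theta'\cdot dW$, where $\Pi\theta'=\lambda$. These are the square-integrable density processes of equivalent local martingale measures for $F$. Every product $Z'G^\pi$ is a local martingale. The following assumption is in force throughout.

**Assumption 2.1** The set $\mathcal Z$ is nonempty.

**Definition 1** (*Admissible strategy*) A strategy $\pi$ is admissible if $G_T^\pi\in L^2$ and $Z'G^\pi$ is a martingale for every $Z'\in\mathcal Z$. It is admissible from a stopping time $\tau$ if $\pi\mathbf 1_{A_j}\mathbf 1_{(\tau,T]}$ is admissible for some sets $A_j\in\mathcal F_\tau$ increasing to $\Omega$.

This is the admissible class of Gouriéroux et al. (1998).

### 2.2 Optimization problems

**Definition 2** (*Static optimality*) Fix $\gamma>0$. The static problem at $\tau$ is to maximize
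$$E_\tau[X_T^\pi]-\frac\gamma2\mathrm{Var}_\tau(X_T^\pi) \tag{2}$$
over the strategies admissible from $\tau$, given the wealth at $\tau$. The optimal gain for $\tau=0$ is denoted by $G^s$.

**Definition 3** (*Dynamic optimality*) A schedule with $n$ planning dates is a sequence $\mathcal T$ of stopping times $0=\tau_0\le\dots\le\tau_n=T$. Its gain $G^{\mathcal T}$ is obtained by following, on each interval $(\tau_{k-1},\tau_k]$, the solution of the static problem at $\tau_{k-1}$. The dynamic optimal gain $G^d$ is the limit in probability of $G^{\mathcal T}$ as the mesh tends to zero.

Proposition 3.2 shows that these gains exist and are proportional to $1/\gamma$. We therefore set $\gamma=1$, and write $m^s=E[G^s_T]$ and $m^d=E[G_T^d]$.

**Remark 1** Fixing the risk aversion, the expected wealth or the variance leads to the same static efficient frontier, but to different re-optimized strategies. Zhang (2022) keeps the expected wealth fixed. Our theorems keep the risk aversion fixed; see also Sect. 5.2.

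## 3 Solution to the benchmark problem

The benchmark is the conditional problem (2). We start from a known result (Delbaen and Schachermayer 1996, Theorem 1.3 and Lemma 2.2).

**Lemma 3.1** *There is a unique $Z\in\mathcal Z$ minimizing $E[Z_T^2]$. If $d\mathbb Q=Z_T\,d\mathbb P$ and $M_t=E_t^{\mathbb Q}[Z_T]$, then $M_0-M$ is the gain of an admissible strategy.*

Both processes are continuous and strictly positive, so
$$dZ=-Z\,\theta\cdot dW,\qquad dM=-M\,a\cdot(dW+\theta\,dt),\qquad \Pi\theta=\lambda,\quad \Pi a=a. \tag{3}$$
Here we used $a\cdot\theta=a\cdot\lambda$. Define
$$V_t=\frac{M_t}{Z_t}=\frac{E_t[Z_T^2]}{Z_t^2}\ge1,\qquad L_t=\frac1{V_t},\qquad S=\sqrt{V_0-1}.$$
Then $V_T=1$, and Itô's formula gives
$$dV=V\big[(|\theta|^2-2a\cdot\theta)\,dt+(\theta-a)\cdot dW\big], \tag{4}$$
$$dL=L\big[|a|^2dt+(a-\theta)\cdot dW\big]. \tag{5}$$
The process $L$ is the opportunity process of Černý and Kallsen (2007), and $\sqrt{V_t-1}$ is the maximal conditional Sharpe ratio over $[t,T]$. We exclude the trivial case $S=0$.

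The static part of the next proposition is standard.

**Proposition 3.2** *The static problem at $\tau$ has the unique optimal gain $(M_\tau-M_t)/Z_\tau$, $t\ge\tau$. In particular,*
$$G_T^s=V_0-Z_T,\qquad m^s=\mathrm{Var}(G_T^s)=S^2.$$
*The dynamic optimal strategy is $\pi^d=Va$, with gain*
$$G_t^d=-\int_0^t\frac{dM}{Z}=\int_0^tV\,a\cdot(dW+\theta\,ds). \tag{6}$$

**Proof** See Appendix A.1. □

The plan made at $\tau$ holds the exposure $M_ta_t/Z_\tau$ at time $t$. Setting $\tau=t$ gives $\pi^d_t$, in agreement with the construction of Pedersen and Peskir (2017).

We call a market *regular* if $V$ is bounded, that is, if its conditional Sharpe ratios are bounded. This is the reverse Hölder condition of Delbaen et al. (1997). The coefficients of a regular market may be unbounded.

**Lemma 3.3** *(i) Let $a,\theta$ be predictable and almost surely square-integrable in time, with $\Pi a=a$ and $\Pi\theta=\lambda$. Let $V\ge1$ solve (4) with $V_T=1$, and put $Z=\mathcal E(-\int\theta\cdot dW)$. If $\sup_tZ_tV_t\in L^2$, then Assumption 2.1 holds and $Z,V,a,\theta$ are the processes defined above. This condition is satisfied when $V$ is bounded.*

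*(ii) In a regular market, $\int_0^T(|a|^2+|\theta|^2)dt$ and $\sup_t|G_t^d|$ have moments of all orders.*

**Proof** See Appendix A.2. □

Our extremal markets are easiest to build on an infinite time axis. Fix a projection $\Pi$ and a Brownian motion $B$ on $[0,\infty)$. A *scenario* consists of predictable, locally square-integrable processes $a=\Pi a$ and $\theta$, and a bounded solution $V\ge1$ of (4) driven by $B$. We require that $V=1$ and $a=\theta=0$ after an almost surely finite stopping time. The gain of the scenario is $\int_0^\infty Va\cdot(dB+\theta\,ds)$.

**Lemma 3.4** *A deterministic time change turns every scenario into a regular market on $[0,T]$ with projection $\Pi$. The process $V$ of this market is the time-changed process $V$ of the scenario, and $G_T^d$ is the gain of the scenario.*

**Proof** See Appendix A.3. □

The next estimate is the key step. It controls the state of the dynamic optimal investor by her terminal wealth, without assuming that her strategy is admissible.

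**Lemma 3.5** *Suppose that $G_T^d\in L^2$, and put $N_t=E_t[(G_T^d)^2]$. There is an absolute constant $C$ such that, for every stopping time $\tau$,*
$$(G_\tau^d)^2/V_\tau\le16N_\tau\quad\text{on }\{|G_\tau^d|\ge99V_\tau\}, \tag{7}$$
$$V_\tau\le C(1+N_\tau)\quad\text{on }\{G_\tau^d\ge-\tfrac34V_\tau\}. \tag{8}$$

**Proof** See Appendix A.4. □

## 4 Comparison of static and dynamic optimality

Our first main result requires neither completeness nor regularity.

**Theorem 4.1** (Half rule) *Suppose that Assumption 2.1 holds and $G_T^d\in L^2$. Then $\pi^d$ is admissible, and*
$$m^d\ \ge\ \frac12m^s+\frac12E\int_0^TV_t|\theta_t|^2dt\ >\ \frac12m^s. \tag{9}$$
*The first inequality is an equality if $V$ is of class (D), and hence in every regular market. Moreover, $\mathrm{Var}(G_T^d)>\frac14\mathrm{Var}(G_T^s)$.*

**Proof** See Appendix A.5. □

**Remark 2** By (4) and (6), the process $G^d+V/2$ has drift $V|\theta|^2/2$. Thus the expected trading gain always covers at least half the expected decline in the remaining squared Sharpe ratio.

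An investor who revises her plan only finitely often has a better guarantee, however the dates are chosen.

**Theorem 4.2** *Suppose that Assumption 2.1 holds. For every schedule with $n$ planning dates such that $G_T^{\mathcal T}\in L^2$,*
$$E[G_T^{\mathcal T}]\ge\frac{n+1}{2n}\,m^s. \tag{10}$$
*For each $n$ and each $S>0$, the constant is best possible, even among complete regular markets with equally spaced dates.*

**Proof** See Appendix A.6. □

We next impose a cap $V\le\bar v$, a good-deal restriction in the spirit of Cochrane and Saá-Requejo (2000). For $1\le v\le\bar v$, let $0<u_-(v)\le1\le u_+(v)$ be the roots of
$$\frac1u+\log u=1+2\log\frac{\bar v}{v}, \tag{11}$$
and set
$$f_\pm(v)=\frac12\int_1^v\big(1+u_\pm(y)\big)\,dy.$$

**Theorem 4.3** *Let $S>0$ and $\bar v\ge1+S^2$. Over all markets with maximal Sharpe ratio $S$ and $V\le\bar v$, the set of values of $m^d$ is exactly*
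$$\big[f_-(1+S^2),\ f_+(1+S^2)\big]. \tag{12}$$
*Every value is attained in a complete market. Consequently, over regular markets with a given $S>0$, the ratio $m^d/m^s$ takes exactly the values in $(1/2,\infty)$.*

**Proof** See Appendix A.7. □

Finally, we consider the equilibrium strategy. Let $K=\int_0^T|\lambda_t|^2dt$, and let $\hat{\mathbb P}$ be the minimal martingale measure, with density process $\hat Z=\mathcal E(-\int\lambda\cdot dW)$. Suppose that $E_t[\hat Z_T^2]/\hat Z_t^2$ is bounded, as it is in a complete regular market. Then $K\in L^2$ has a Föllmer–Schweizer decomposition (Delbaen et al. 1997), and the equilibrium strategy for (2) has expected gain
$$m^e=E^{\hat{\mathbb P}}[K] \tag{13}$$
(Basak and Chabakauri 2010; Czichowsky 2013, Sect. 4). The next theorem uses only this formula.

**Theorem 4.4** *(i) In every complete regular market,*
$$m^d-m^e=\frac12E\int_0^T\big[(Z_t-1)^2+V_t-1\big]|\lambda_t|^2dt>0,\qquad m^e\le2\log(1+S^2). \tag{14}$$

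*(ii) For every $S>0$ and $\varepsilon>0$, there is a complete regular market with maximal Sharpe ratio $S$ in which*
$$E\big[(G_T^d-G_T^s)^2\big]<\varepsilon\qquad\text{and}\qquad m^e<\varepsilon.$$

**Proof** See Appendix A.8. □

**Remark 3** If $\lambda$ is deterministic, the static, equilibrium and dynamic strategies raise the initial objective above its value for the bond by
$$\tfrac12S^2\ >\ \tfrac12\log(1+S^2)\ >\ \tfrac12S^2-\tfrac14S^4,$$
respectively. The markets in part (ii) have the same static frontier. In them the third value is arbitrarily close to $S^2/2$, and the second is below $\varepsilon$. The efficient frontier therefore cannot tell which response to time inconsistency performs better.

## 5 Examples

### 5.1 Vasicek interest rate and 4/2 volatility

In Example 1, let $\beta$ solve
$$-\beta'=\lambda_1^2-(\kappa+2\rho\sigma_\alpha\lambda_1)\beta+(\rho^2-\tfrac12)\sigma_\alpha^2\beta^2,\qquad\beta(T)=0.$$
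The function $-\beta$ is given in closed form by Zhang (2022, Proposition 3.7).

**Corollary 5.1** *In Example 1, for all sufficiently small $T$, the strategy $\pi^d$ is admissible,*
$$V_t=\exp\Big\{\beta(t)\alpha_t+\int_t^T\big(\ell^2(s)+\kappa\bar\alpha\beta(s)\big)ds\Big\}, \tag{15}$$
*and*
$$m^d-m^s=E\int_0^TV_t\alpha_t\sigma_\alpha\beta(t)\big[\lambda_1\rho+\sigma_\alpha(1-\rho^2)\beta(t)\big]dt. \tag{16}$$
*As $T\downarrow0$, the right-hand side equals $\frac12\lambda_1^3\rho\sigma_\alpha\alpha_0T^2+o(T^2)$.*

**Proof** See Appendix A.9. □

With a positive risk premium and negative correlation, re-optimization thus loses part of the promised return at short horizons. Theorem 4.1 limits the loss at every horizon for which its hypotheses hold.

### 5.2 The role of the assumptions

**Example 2** (*A fixed variance budget*) Suppose that at each planning date the investor maximizes the conditional mean subject to a conditional variance of at most one. She then uses the risk aversion $\sqrt{V_\tau-1}$, and holds the bond if $V_\tau=1$.

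Take the market of Appendix A.6 with $n=2$, but replace $q_1$ by any $q\in(0,1)$. In the notation there, $S^2=q^2\varepsilon H+O(\varepsilon)$. With $S$ fixed, her expected gain is
$$\frac{S^2-q\varepsilon H}{S}+\varepsilon\sqrt H\ \longrightarrow\ S\Big(1-\frac1q\Big)\qquad(\varepsilon\downarrow0).$$
A single revision can therefore make the expected gain arbitrarily negative. The half rule does not extend to this formulation.

**Example 3** (*Completeness in Theorem 4.4*) Let $d=2$ and $\Pi=\mathrm{diag}(1,0)$. We build a scenario from three kinds of blocks.

- **Block A:** $a=0$, $\theta=(0,1)$. There is no gain, and $L$ is a martingale under both $\mathbb P$ and $\hat{\mathbb P}$.
- **Block B:** $a=0$, $\theta=(1,0)$. There is no gain, $L$ is a $\mathbb P$-martingale, and $V$ is a $\hat{\mathbb P}$-martingale.
- **Block C:** $a=\theta=(1,0)$. The process $V$ falls deterministically from its current level $y$ to $1$. The expected gain is $y-1$, and $K$ increases by $\log y$.

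Put $y_j=4\cdot2^{2^j}$. Stage $j=0,\dots,n$ starts at $V=4$ and runs block A until $V\in\{1,y_j\}$. If $y_j$ is reached and $j<n$, run block B until $V\in\{4,4y_j\}$. At $4$ the next stage begins, and at $4y_j$ the scenario finishes with block C. In stage $n$, block C starts directly at $y_n$.

The density $\hat Z$ is constant on block A, proportional to $L$ on block B, and lognormal on block C. Hence $E_t[\hat Z_T^2]/\hat Z_t^2$ is bounded, and (13) applies.

Block A reaches $y_j$ with probability at least $3/4$ under both measures. Block B returns to $4$ with $\mathbb P$-probability $3/(y_j-1)\le2^{-2^j}$ and with $\hat{\mathbb P}$-probability at least $3/4$. Stage $j$ is thus reached with $\mathbb P$-probability at most $2^{1-2^j}$ and with $\hat{\mathbb P}$-probability at least $(9/16)^j$. It follows that
$$m^d\le32(n+1),\qquad m^e\ge\tfrac34\big(\tfrac98\big)^n\log2.$$
So $m^e/m^d$ is unbounded over incomplete regular markets with $S^2=3$.

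## 6 Conclusion

Under constant risk aversion and Assumption 2.1, a dynamic optimal strategy with finite terminal variance is admissible and keeps more than half the promised expected excess return. No larger fraction can be guaranteed, and there is no upper bound. In complete regular markets it has a higher mean than the equilibrium strategy, while either of the two can give the higher mean-variance value.

We do not claim that the variance constant $1/4$ in Theorem 4.1 is sharp. Markets with jumps, and markets in which the horizon bond cannot be replicated, are not covered.

## Appendix A

### A.1 Proof of Proposition 3.2

Put $R=Z_T/Z_\tau$, so that $E_\tau[R]=1$ and $\mathrm{Var}_\tau(R)=V_\tau-1$. Let $H$ be the gain over $[\tau,T]$ of a strategy admissible from $\tau$. Then $E_\tau[RH]=0$, so $E_\tau[H]=-\mathrm{Cov}_\tau(R,H)$. For any $\gamma>0$,
$$E_\tau[H]-\frac\gamma2\mathrm{Var}_\tau(H)=\frac{V_\tau-1}{2\gamma}-\frac\gamma2\mathrm{Var}_\tau\Big(H+\frac R\gamma\Big).$$
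Given $E_\tau[RH]=0$, the last variance vanishes only for $H=(V_\tau-R)/\gamma$. This is the terminal value of $(M_\tau-M_t)/(\gamma Z_\tau)$. By Lemma 3.1, this gain is admissible from $\tau$, with $A_j=\{M_\tau\le j,\ Z_\tau\ge1/j\}$. The $\mathbb Q$-martingale property determines the gain process from $H$.

For $\gamma=1$ we obtain
$$G_t^{\mathcal T}=-\sum_{k=1}^n\frac{M_{\tau_k\wedge t}-M_{\tau_{k-1}\wedge t}}{Z_{\tau_{k-1}}}. \tag{A1}$$
These are Riemann sums for the continuous integrand $1/Z$, and they converge in probability to (6). □

### A.2 Proof of Lemma 3.3

(i) Put $M=ZV$. By Itô's formula, $M$ satisfies (3), and $M_T=Z_T$. Since $Z\le M$ and $\sup M\in L^2$, we have $Z\in\mathcal Z$.

For $Z'\in\mathcal Z$, the local martingale $Z'M$ has an integrable supremum. Hence $E[Z'_TZ_T]=V_0=E[Z_T^2]$, and the Cauchy–Schwarz inequality shows that $Z$ is the minimizer in Lemma 3.1. Taking $Z'=Z$ also gives $M_t=E_t^{\mathbb Q}[Z_T]$.

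Without any integrability condition, $Z^2$ is dominated by the positive local martingale $ZM$. Thus $E[Z_\tau^2]\le V_0$ for all $\tau$, and localization and Doob's inequality give $\sup Z\in L^2$. For bounded $V$, this implies $\sup M\in L^2$.

(ii) Suppose that $V\le\bar v$. By (5), the process $L^2$, which takes values in $[\bar v^{-2},1]$, has drift $L^2(2|a|^2+|a-\theta|^2)$. Localization gives
$$E_\tau\int_\tau^T\big(2|a|^2+|a-\theta|^2\big)dt\le\bar v^2$$
for every $\tau$. The energy inequality for increasing processes (Kazamaki 1994) yields all moments of this integral. The claim for $G^d$ follows from (6) and the Burkholder–Davis–Gundy inequality. □

### A.3 Proof of Lemma 3.4

Let $s(t)=t/(T-t)$ and realize the scenario with $B_{s(t)}=\int_0^t\sqrt{s'(u)}\,dW_u$. Replace $a$ and $\theta$ by $\sqrt{s'(t)}\,a_{s(t)}$ and $\sqrt{s'(t)}\,\theta_{s(t)}$. These processes are almost surely square-integrable on $[0,T]$, because the scenario ends in finite time. The process $V_{s(t)}$ solves (4) and equals $1$ near $T$.

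Take $p\equiv1$, $\sigma=\Pi$ and $\lambda=\Pi\theta$, and apply Lemma 3.3(i). The time change preserves the integral (6), as well as $\int|\lambda|^2$. □

### A.4 Proof of Lemma 3.5

Write $G=G^d$. All arguments are conditional on $\mathcal F_\tau$.

*Proof of (7).* On $[\tau,T]$, the processes $\tilde M=M/Z_\tau$ and $D=Z_\tau/Z$ are positive continuous $\mathbb Q$-martingales, starting at $V_\tau$ and $1$. Moreover, $G_t-G_\tau=-\int_\tau^tD\,d\tilde M$.

Let $\zeta$ be the first time after $\tau$ at which $\tilde M=8V_\tau$ or $D=8$, with $\zeta=T$ if there is none. The maximal inequality gives $\mathbb Q_\tau(\zeta<T)\le1/4$. The Itô isometry gives
$$E_\tau^{\mathbb Q}\big[(G_\zeta-G_\tau)^2\big]\le64\,E_\tau^{\mathbb Q}[\tilde M_\zeta^2]\le512V_\tau^2.$$
On $\{|G_\tau|\ge99V_\tau\}$, Chebyshev's inequality yields
$$\mathbb Q_\tau\big(|G_\zeta-G_\tau|>|G_\tau|/2\big)\le2048/99^2<1/4.$$
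The event $A=\{|G_T|\ge|G_\tau|/2\}$ therefore has $\mathbb Q_\tau(A)\ge1/2$. By Cauchy–Schwarz, $\mathbb Q_\tau(A)^2\le V_\tau\mathbb P_\tau(A)$. Hence
$$N_\tau\ge\frac{G_\tau^2}{4}\,\mathbb P_\tau(A)\ge\frac{G_\tau^2}{16V_\tau}.$$

*Proof of (8).* Put $w=1+LG$, so that the event in (8) is $\{w_\tau\ge1/4\}$. If $w_\tau\ge100$, the claim follows from (7). If $V_\tau\le800$, it is trivial. We may thus work on $\{1/4\le w_\tau<100,\ V_\tau>800\}$.

By (5) and (6), the drift of $w$ is
$$LG|a|^2+a\cdot\theta+(a-\theta)\cdot a=w|a|^2.$$
Together with (5), this shows that
$$H_t=\Big(w_t-\frac{V_\tau}{8}L_t\Big)\exp\Big(-\int_\tau^t|a|^2ds\Big),\qquad t\ge\tau,$$
is a local martingale, with $H_\tau\ge1/8$.

Now let $\zeta$ be the first time after $\tau$ at which $w=100$ or $V=V_\tau/800$. Such a time exists because $V_T=1$. On $[\tau,\zeta]$ we have $H\le100$, so the stopped process is a submartingale. If $w_\zeta<100$, then $V_\zeta=V_\tau/800$ and $H_\zeta<0$. Therefore
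$$\tfrac18\le E_\tau[H_\zeta]\le100\,\mathbb P_\tau(w_\zeta=100).$$
On $\{w_\zeta=100\}$ we have $G_\zeta=99V_\zeta$, and (7) gives $16N_\zeta\ge99^2V_\zeta\ge99^2V_\tau/800$. Consequently
$$N_\tau=E_\tau[N_\zeta]\ge\frac{99^2}{16\cdot800^2}\,V_\tau.\qquad\square$$

### A.5 Proof of Theorem 4.1

Keep the notation of Appendix A.4, and let $Y=G+V/2=V(w-\frac12)$. By (4) and (6),
$$\Lambda_t=Y_t-\frac12\int_0^tV|\theta|^2ds$$
is a local martingale.

If $w\le1/2$, then $Y\le0$. If $1/2<w<100$, then $Y\le100V$ and (8) applies. If $w\ge100$, then $Y\le2G\le G^2/V$ and (7) applies. Hence $Y^+\le C_1(1+N)$ for an absolute constant $C_1$.

It follows that $C_1(1+N)-\Lambda$ is a nonnegative local martingale, and thus a supermartingale. Since $N$ is a martingale, $\Lambda$ is a submartingale. The inequality $E[\Lambda_T]\ge V_0/2$ is the first part of (9), and it shows that $\int_0^TV|\theta|^2dt$ is integrable. The second part holds because $S>0$ excludes $\theta=0$.

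We turn to admissibility. For every stopping time, $E[Y_\tau]\ge E[\Lambda_\tau]>0$, so
$$E[Y_\tau^-]\le E[Y_\tau^+]\le C_1(1+N_0).$$
On $\{w<1/4\}$ we have $V\le4Y^-$. Combining this with Lemma 3.5 gives
$$V\le C(1+N)+4Y^-,\qquad G^2/V\le99^2V+16N.$$
Therefore
$$\sup_\tau E[G_\tau^2/V_\tau]<\infty. \tag{A2}$$

Let $Z'\in\mathcal Z$. Lemma 3.1 gives $Z'_\tau M_\tau=E_\tau[Z'_TZ_T]$. By Cauchy–Schwarz, $(Z'_\tau)^2V_\tau\le E_\tau[(Z'_T)^2]$. Thus, for every $\delta>0$,
$$|Z'_\tau G_\tau|\le\delta\,\frac{G_\tau^2}{V_\tau}+\frac1{4\delta}E_\tau[(Z'_T)^2].$$
By (A2), the first term has arbitrarily small $L^1$ norm, uniformly in $\tau$. For fixed $\delta$, the second is uniformly integrable. So the local martingale $Z'G$ is of class (D), and $\pi^d$ is admissible.

In particular, $m^d=-\mathrm{Cov}(Z_T,G_T)\le S\sqrt{\mathrm{Var}(G_T)}$. With $m^d>S^2/2$, this proves the variance bound.

If $V$ is of class (D), the inequality $|G|\le\delta G^2/V+V/(4\delta)$ shows in the same way that $G$ is of class (D). Then $\Lambda$ is a martingale, and the first inequality in (9) is an equality. □

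### A.6 Proof of Theorem 4.2

Use the subscript $k$ for $\tau_k$. Write $G=G^{\mathcal T}$ and $R_k=Z_k/Z_{k-1}$. By (A1) and the definition of $V$,
$$G_k-G_{k-1}=V_{k-1}-R_kV_k,\qquad E_{k-1}[R_k]=1,\qquad E_{k-1}[R_k^2V_k]=V_{k-1}. \tag{A3}$$
Since $G_n\in L^2\subset L^1(\mathbb Q)$, backward induction gives $G_k=E_k^{\mathbb Q}[G_n]$. Whenever $V_k$ is integrable, (A3) also gives
$$E_{k-1}[G_k-G_{k-1}]=\tfrac12\big(V_{k-1}-E_{k-1}[V_k]\big)+\tfrac12E_{k-1}\big[(R_k-1)^2V_k\big]. \tag{A4}$$

We show by backward induction that every $V_k$ is integrable. This is clear for $V_n=1$. If it holds for all indices greater than $k$, summing (A4) over these indices yields
$$\tfrac12(V_k-1)\le E_k[G_n]-G_k=-\mathrm{Cov}_k(Z_T/Z_k,G_n)\le\sqrt{(V_k-1)\mathrm{Var}_k(G_n)}.$$
Hence $V_k-1\le4\mathrm{Var}_k(G_n)$, which is integrable.

Put $s_k^2=E[V_k-1]$ and $e_k^2=E[(R_k-1)^2V_k]$. Then $s_0=S$, $s_n=0$, and
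$$E[G_n]=\frac12S^2+\frac12\sum_{k=1}^ne_k^2. \tag{A5}$$
Moreover,
$$\begin{aligned}s_{k-1}^2&=E[(R_k-1)^2]+E[R_k^2(V_k-1)],\\ e_k^2&=E[(R_k-1)^2]+E[(R_k-1)^2(V_k-1)].\end{aligned} \tag{A6}$$
Apply the triangle inequality in $L^2\times L^2$ to
$$\big(R_k-1,\ R_k\sqrt{V_k-1}\big)=\big(R_k-1,\ (R_k-1)\sqrt{V_k-1}\big)+\big(0,\ \sqrt{V_k-1}\big).$$
It gives $s_{k-1}\le e_k+s_k$. Thus $\sum e_k\ge S$ and $\sum e_k^2\ge S^2/n$, which proves (10).

*Sharpness.* Let $n\ge2$, $d=1$, $\tau_k=kT/n$ and $0<\varepsilon<1/2$. Set $A_0=\Omega$. For $1\le k<n$, let $A_k$ be the intersection of $A_{k-1}$ with an event of probability $\varepsilon$ determined by the $k$th increment of $W$. With $q_k=(n-k+1)/(n-k)$, define
$$R_k=q_k\ \text{ on }A_k,\qquad R_k=\frac{1-\varepsilon q_k}{1-\varepsilon}\ \text{ on }A_{k-1}\setminus A_k,\qquad R_k=1\ \text{ elsewhere}.$$
On $A_{n-1}$, let $R_n$ be an exponential of the last increment of $W$, with mean $1$ and variance $H$. Elsewhere let $R_n=1$.

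The martingale $Z_t=E_t[R_1\cdots R_n]$ defines a complete market through $dZ=-Z\lambda\,dW$. This market is regular, because $R_1,\dots,R_{n-1}$ take finitely many positive values and the last factor is lognormal or constant.

For $k<n$ we have $V_k=1$ outside $A_k$. By (A6), $e_n^2=s_{n-1}^2=\varepsilon^{n-1}H$, and
$$s_{k-1}^2=q_k^2s_k^2+O(\varepsilon),\qquad e_k^2=(q_k-1)^2s_k^2+O(\varepsilon)\qquad(1\le k<n).$$
The error terms do not depend on $H$. For small $\varepsilon$, we can thus choose $H$ so that $s_0$ is the prescribed $S$. As $\varepsilon\downarrow0$, we get $s_k\to(n-k)S/n$ and $e_k\to S/n$. By (A5), $E[G_n]\to(n+1)S^2/(2n)$. □

### A.7 Proof of Theorem 4.3

Let $u=u_\pm$ and $f=f_\pm$. Differentiating (11) gives, for $v<\bar v$,
$$f'(v)=\frac{1+u}{2},\qquad\frac12vf''(v)=\frac{u^2}{2(1-u)}.$$
By (4) and (6), the drift of $G^d+f(V)$ is
$$V\Big[a\cdot\theta+\frac{1+u}2\big(|\theta|^2-2a\cdot\theta\big)+\frac{u^2}{2(1-u)}|\theta-a|^2\Big]=\frac{V\,|\theta-ua|^2}{2(1-u)}. \tag{A7}$$
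It is nonnegative for $u_-$ and nonpositive for $u_+$.

First use a cap strictly greater than $\bar v$, so that $f$ is smooth on the range of $V$. The stochastic integrals are martingales by Lemma 3.3(ii). Taking expectations and decreasing the cap to $\bar v$ gives $f_-(V_0)\le m^d\le f_+(V_0)$.

*Attainment.* Take $d=1$, $\Pi=1$ and $\psi(x)=xe^{-x^2/2}$. Let $x$ solve
$$dx=dB+\Big(\frac1x+\frac x2\Big)ds$$
with reflection at $1$, either on $[1,\infty)$ or on $(0,1]$. Set
$$V=\bar v\sqrt e\,\psi(x),\qquad\theta=1/x,\qquad a=x.$$
Start at the point where $V=1+S^2$, and stop when $V=1$. Until then $x$ stays in a compact subinterval of $(0,\infty)$, so the stopping time has finite mean.

We have $\psi'/\psi=1/x-x$ and $\psi''/\psi=x^2-3$. The reflection does not affect $V$, because $\psi'(1)=0$. Hence
$$dV/V=(1/x-x)\,dB+(x^{-2}-2)\,ds,$$
which is (4). This defines a scenario with $V\le\bar v$.

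The number $u=x^{-2}$ solves (11). It equals $u_-(V)$ for $x\ge1$ and $u_+(V)$ for $x\le1$, and $\theta=ua$. As a function of $x$, the quantity $f(V)$ has derivative $\frac12V(x^{-3}-x)$. It is therefore smooth up to $x=1$, and its derivative vanishes there. By (A7), the gain plus $f(V)$ is a square-integrable martingale. By Lemma 3.4, the two scenarios attain the two endpoints of (12).

For an intermediate value, begin with a period in which $a=\theta=0$, and use the Brownian increment over this period to choose between the two scenarios with suitable probabilities.

Finally, $u_-\to0$ and $u_+\to\infty$ uniformly on $[1,1+S^2]$ as $\bar v\to\infty$. Since $u_->0$, the intervals (12) have union $(S^2/2,\infty)$. □

### A.8 Proof of Theorem 4.4

(i) Here $\theta=\lambda$ and $\hat{\mathbb P}=\mathbb Q$. Thus
$$m^s=\mathrm{Var}(Z_T)=E\int_0^TZ^2|\lambda|^2dt,\qquad m^e=E\int_0^TZ|\lambda|^2dt.$$
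Substitution into the equality case of (9) gives the identity in (14). Its right-hand side is positive, because $d\langle Z\rangle$ is nonzero and does not charge $\{Z=1\}$.

Next, $\log Z_T=K/2-\int_0^T\lambda\cdot(dW+\lambda\,dt)$, and $E^{\mathbb Q}[K]<\infty$ by Lemma 3.3(ii). By Jensen's inequality,
$$m^e=2E[Z_T\log Z_T]\le2\log E^{\mathbb Q}[Z_T]=2\log(1+S^2). \tag{A8}$$

(ii) In a regular market with $V_0=v$, put $\Delta=v-G_T^d$. Admissibility gives $E[Z_T\Delta]=v$, so
$$E\big[(G_T^s-G_T^d)^2\big]=E\big[(\Delta-Z_T)^2\big]=E[\Delta^2]-v. \tag{A9}$$
Let $\varphi(v)$ be the infimum of $E[\Delta^2]$ over scenarios with $d=1$, $\Pi=1$ and $V_0=v$. Set
$$\chi=\sup_{v>1}\frac{\varphi(v)-1}{v-1}.$$
By (A9), $\chi\ge1$. We shall show that $\chi=1$.

*Step 1: a building block.* Recall that $\psi(x)=xe^{-x^2/2}$, and define
$$I(x)=\int_0^xe^{-y^2/2}dy,\qquad J(x)=\int_0^xe^{y^2/2}dy.$$
For a large constant $c$, take
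$$dx=-\frac x2\,ds-dB,\qquad V=c\,\psi(x),\qquad\theta=x,\qquad a=1/x. \tag{A10}$$
The price of risk is an Ornstein–Uhlenbeck process, as in Kim and Omberg (1996). Itô's formula gives
$$dV/V=(x-1/x)\,dB+(x^2-2)\,ds,\qquad Va\,(dB+\theta\,ds)=-c\,dI(x).$$
So (4) holds, and the gain depends only on the current value of $x$. The scale function of $x$ is $J$.

Start $x$ at the root $x_*\in(0,1)$ of $c\psi=v$. Let $x_-<1<x_+$ be the roots of $c\psi=1$. As $c\to\infty$, we have $cx_*\to v$ and $cx_-\to1$. At the point $x$, the shortfall, meaning $v$ minus the gain so far, equals
$$v+cI(x)-cI(x_*)=cI(x)+o(1). \tag{A11}$$
At $x_-$ it tends to $1$.

*Step 2: $\chi$ is finite.* Run (A10) until $x$ reaches $x_-$ or $x_+$. Since $J(x_+)\sim e^{x_+^2/2}/x_+=c$, the upper exit has probability
$$\frac{J(x_*)-J(x_-)}{J(x_+)-J(x_-)}\sim\frac{v-1}{c^2}.$$
By (A11), the shortfall there is asymptotic to $c\sqrt{\pi/2}$. Hence $E[\Delta^2]\to1+\frac\pi2(v-1)$, and $\chi\le\pi/2$.

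*Step 3: self-improvement.* Fix $\eta\in(0,1)$, and abbreviate $I(\eta),J(\eta),\psi(\eta)$ to $I,J,\psi$. Note that $\psi<I<J$. Run (A10) until $x$ reaches $x_-$ or $\eta$. At $x_-$ the scenario ends. The exit at $\eta$ has probability asymptotic to $(v-1)/(cJ)$. There $V=c\psi$, and the shortfall is a number $v'=cI+o(1)$, which exceeds $V$ for large $c$.

From that point, take $a=0$ and $\theta=1$ until $V\in\{1,v'\}$. The gain stays constant and $L$ is a martingale. Hence $V$ reaches $1$ with conditional probability
$$\frac{1/(c\psi)-1/v'}{1-1/v'}\sim\frac1c\Big(\frac1\psi-\frac1I\Big),$$
and in that case $\Delta=v'$.

Otherwise $V$ and the shortfall both equal $v'$. We then continue with a scenario that starts at $v'$ and whose expected squared shortfall is at most $2+\chi(v'-1)$. Adding the three contributions gives
$$\limsup_{c\to\infty}E[\Delta^2]\le1+(v-1)\,\frac IJ\Big(\frac I\psi-1+\chi\Big). \tag{A12}$$
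This holds for every $v>1$. Since $\chi$ is finite, we may rearrange to obtain
$$\chi\le\frac{I\,(I-\psi)}{\psi\,(J-I)}.$$
As $\eta\downarrow0$, both $I-\psi$ and $J-I$ are asymptotic to $\eta^3/3$, and $I/\psi\to1$. Thus $\chi=1$.

*Step 4: conclusion.* Take $v=1+S^2$. The right-hand side of (A12) now tends to $v$ as $\eta\downarrow0$. Choose $\eta_j\downarrow0$, and then $c_j\to\infty$ sufficiently fast. In the markets from Step 3, $E[\Delta^2]\to v$ and $\Delta\to1$ in probability.

By (A9), $G_T^s-G_T^d=\Delta-Z_T\to0$ in $L^2$. Hence $Z_T\to1$ in probability. Since $E[Z_T^2]=v$, the variables $Z_T\log Z_T$ are uniformly integrable, and (A8) gives $m^e\to0$. □

### A.9 Proof of Corollary 5.1

For small $T$, the function $\beta$ exists on $[0,T]$, is nonnegative, and equals $\lambda_1^2(T-t)+O(T^2)$. Itô's formula shows that (15) solves (4) with
$$a=\big(\ell,\ (\lambda_1-\rho\sigma_\alpha\beta)\sqrt\alpha,\ 0\big),\qquad\theta=\big(\ell,\ \lambda_1\sqrt\alpha,\ \sigma_\alpha\sqrt{1-\rho^2}\,\beta\sqrt\alpha\big).$$

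Given $c_0>0$, put $c(t)=c_0/(1+c_0\sigma_\alpha^2t/2)$. Then $\exp\{c(t)\alpha_t-\kappa\bar\alpha c_0t\}$ is a supermartingale. By the maximal inequality, any prescribed exponential moment of $\sup_{t\le T}\alpha_t$ is bounded uniformly over sufficiently small $T$.

The same then holds for any prescribed moment of $\sup V$. It holds for $\sup Z$ too, by Doob's inequality and the bound
$$E[Z_T^q]\le\Big(E\exp\Big\{(2q^2-q)\int_0^T|\theta|^2dt\Big\}\Big)^{1/2}.$$
Hence Lemma 3.3(i) applies, $G_T^d\in L^2$, and the stochastic integrals in (4) and (6) are martingales. Theorem 4.1 gives admissibility.

Adding (4) and (6) and taking expectations yields
$$m^d-m^s=E\int_0^TV\,\theta\cdot(\theta-a)\,dt,$$
which is (16). The expansion follows from that of $\beta$, since $E[V_t\alpha_t]\to\alpha_0$ uniformly in $t\le T$ as $T\downarrow0$. □
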